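# Sector Conditions and Completeness of the Weierstrass Condition for Fractional Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider fixed-endpoint problems with a Caputo derivative of order $0<\alpha<1$ under a Riemann–Liouville integral of order $\beta>0$. The Weierstrass condition is first obtained without any differentiability of the Lagrangian $L$. We then show that equality in this condition forces a further restriction: certain sums formed from $L_x$ must lie in a sector of half-angle $(1-\alpha)\pi/2$. At the right endpoint the sector is determined by a quotient of Gamma functions. It narrows when $\beta<1$, becomes a half-line when $\beta=\alpha$, and reduces to a point when $\beta<\alpha$. All these angles are sharp.

A converse is also proved. The sector condition and a family of Euler–Weierstrass conditions hold if and only if the given function becomes a local minimum, among variations with bounded derivative, after the addition of a potential that vanishes to first order along it.

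## 1 Introduction

The Weierstrass condition is the classical test for a strong minimum. It becomes inconclusive when the excess function vanishes at several velocities, and this degenerate case has its own theory. Goh [1] found a symmetry condition for singular extremals. Mardanov, Melikov and Melik [2] derived equalities and inequalities at points of degeneration. Avakov and Magaril-Il'yaev [3] showed that every sliding regime with the same trajectory and cost satisfies its own maximum principle. These results concern derivatives of integer order.

For fractional problems, Bergounioux and Bourdin [4] proved a maximum principle with terminal constraints when $\beta\ge\alpha$. Bourdin and Ferreira [5] obtained the Euler–Lagrange and Legendre conditions for smooth Lagrangians and all $\beta>0$. Our starting point is the main theorem of Sh. Sh. Yusubov, Sh. Sh. Yusubov and Mahmudov [6, Section 6]. It states that if $L$ and $L_x$ are continuous, a strong local minimum $x^0$ with piecewise continuous Caputo derivative $u^0$ satisfies

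$$aL(t,x^0,u^0+\xi)+bL\big(t,x^0,u^0-\tfrac ab\xi\big)\ge(a+b)L(t,x^0,u^0),\qquad a,b>0,\ \xi\in\mathbb R^n, \tag{1}$$

at the continuity points of $u^0$. A local version holds for weak minima.

The degenerate fractional case was studied by Yusubov and Mahmudov [7, 8]. In [8] the right end is free, $\beta\ge\alpha$, and the data are twice differentiable in $x$. A single needle variation then gives $\langle g(\xi),\xi\rangle\ge0$ for a singular direction $\xi$, where $g(\xi)$ is the corresponding increment of $L_x$. This test involves one direction at a time and does not depend on $\alpha$.

We improve the theorem of [6] in three respects.

1. Inequality (1) is extended to arbitrary averages, with no derivative of $L$ and with integrable $u^0$ (Theorem 4.1).
2. Under hypotheses weaker than those of [6], equality in the Weierstrass condition implies a sector condition (Theorem 5.1). For continuous data there is a separate condition at the right endpoint, which depends on both $\alpha$ and $\beta$ (Theorem 5.2). Example 5.1 shows that the angles are exact.
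3. For Lagrangians measurable in $t$, no further necessary condition can be expressed through $L$ and $L_x$ along $x^0$ (Theorem 6.1). This applies to weak minima and to strong minima with bounded derivatives.

The second and third points are the main contribution. We also need a fractional version of the family of conditions in [3] (Theorem 4.2), whose idea belongs to that paper.

Section 2 fixes notation and Section 3 contains three lemmas. Section 4 treats the Weierstrass and Euler–Lagrange conditions, Section 5 the sector conditions, and Section 6 the converse.

## 2 Notations and basic facts

Let $T=[t_0,t_1]$, $0<\alpha<1$, $\beta>0$ and $w(t)=(t_1-t)^{\beta-1}$. Lemma 3.1 and Theorems 4.1 and 4.2 hold for $\alpha=1$ with the same proofs. The Riemann–Liouville integrals [9] are

$$I_+^\alpha v(t)=\frac1{\Gamma(\alpha)}\int_{t_0}^t(t-s)^{\alpha-1}v(s)\,ds,\qquad I_-^\alpha v(t)=\frac1{\Gamma(\alpha)}\int_t^{t_1}(s-t)^{\alpha-1}v(s)\,ds.$$

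We study the problem

$$J(x)=\int_T w(t)L\big(t,x(t),{}^cD^\alpha_{t_0+}x(t)\big)dt\to\min,\qquad x(t_0)=x_0,\quad x(t_1)=x_1. \tag{P}$$

Fix a continuous function $x^0=x_0+I_+^\alpha u^0$, where $u^0\in L^1(T,\mathbb R^n)$, $x^0(t_1)=x_1$ and $J(x^0)$ is finite. Fix $R>0$ and put $B=\{\xi\in\mathbb R^n:|\xi|\le R\}$. For $\xi\in B$ and $z$ in a closed ball about $0$, set

$$\Lambda(t,z,\xi)=w(t)\big[L(t,x^0(t)+z,u^0(t)+\xi)-L(t,x^0(t),u^0(t))\big].$$

A *Carathéodory function* is measurable in $t$ and continuous in the other variables. We use two assumptions.

- **(A0)** $\Lambda$ is Carathéodory and $|\Lambda|\le\mu(t)$ for some $\mu\in L^1(T)$.
- **(A1)** In addition, $\Lambda_z$ exists, is Carathéodory, and $|\Lambda_z|\le\mu(t)$.

Both hold if $L,L_x$ are continuous and $u^0$ is bounded. Write

$$f(t,\xi)=\Lambda(t,0,\xi),\qquad G(t,\xi)=\Lambda_z(t,0,\xi),\qquad g(t,\xi)=G(t,\xi)-G(t,0),$$

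$$\mu_\delta(t)=\max_{|z|\le\delta,\ \xi\in B}|\Lambda_z(t,z,\xi)-G(t,\xi)|.$$

Then $\mu_\delta\to0$ pointwise and in $L^1$ as $\delta\to0$, and $|\Lambda-f-\langle G,z\rangle|\le\mu_\delta|z|$ for $|z|\le\delta$.

A *variation* is a measurable $v:T\to B$ such that $h=I_+^\alpha v$ vanishes at $t_1$. Its increment is $\Delta J(v)=\int_T\Lambda(t,h,v)\,dt$. We extend $h$ by zero outside $T$. With $[\,\cdot\,]$ denoting the $\alpha$-Hölder seminorm, every measurable $v:T\to B$ satisfies

$$[I_+^\alpha v]\le H:=2R/\Gamma(1+\alpha). \tag{2}$$

**Definition 2.1.** The function $x^0$ is an *$R$-minimum* if, for some $\delta>0$, we have $\Delta J(v)\ge0$ for all piecewise constant variations with $\|h\|_\infty<\delta$.

By Lemma 3.1 below, allowing all variations gives the same notion. Thus a weak local minimum is an $R$-minimum for some $R$, and conversely. A strong local minimum is an $R$-minimum for every $R$.

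Let $\mathcal P$ be the compact metrizable space of probability measures on $B$, and $\mathcal P_0$ the subset with barycentre zero. We write $\boldsymbol\delta_\xi$ for a Dirac measure and $\nu[\varphi]$ for the integral of $\varphi$ in the variable $\xi$. The Fourier transform is $\hat z(\omega)=\int e^{-i\omega t}z(t)\,dt$, and $b\cdot\bar a=\sum b_j\bar a_j$ on $\mathbb C^n$. All measurable selections below come from the first of the following known results.

**Proposition 2.1** [10, Chapter 18]. Let $F$ be a measurable multifunction on $T$ with nonempty closed values in a compact metric space, and let $\varphi$ be Carathéodory. Then $\min_{F(t)}\varphi(t,\cdot)$ is measurable. The set of minimizers is a measurable multifunction and has a sequence of measurable selections dense in each of its values.

**Proposition 2.2** [11, Theorem IV.2.6]. For every measurable family $\pi_t\in\mathcal P$ there are measurable $v_k:T\to B$ such that $\int_T\varphi(t,v_k)\,dt\to\int_T\pi_t[\varphi]\,dt$ for every integrably bounded Carathéodory $\varphi$.

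This convergence is metrizable, and measurable functions are a.e. limits of step functions. Hence the $v_k$ may be taken piecewise constant.

## 3 Fundamental lemmas

**Lemma 3.1.** Assume (A0), and let $x^0$ be an $R$-minimum with constant $\delta$. Let $\pi_t\in\mathcal P$ be measurable, $v(t)=\pi_t[\xi]$ and $h=I_+^\alpha v$. If $h(t_1)=0$ and $\|h\|_\infty<\delta$, then

$$\int_T\pi_t[\Lambda(t,h(t),\cdot)]\,dt\ge0.$$

*Proof.* Take piecewise constant $v_k$ from Proposition 2.2. Then $h_k=I_+^\alpha v_k\to h$ pointwise, and uniformly by (2). Put

$$c_k=\frac{\Gamma(1+\alpha)h_k(t_1)}{(t_1-t_0)^\alpha}\to0,\qquad \tilde v_k=\frac{R(v_k-c_k)}{R+|c_k|}.$$

These are piecewise constant variations, $\tilde v_k-v_k\to0$ uniformly, and $I_+^\alpha\tilde v_k\to h$ uniformly. So $\Delta J(\tilde v_k)\ge0$ for large $k$. By uniform continuity of $\Lambda(t,\cdot,\cdot)$ and dominated convergence, $\Delta J(\tilde v_k)-\int_T\Lambda(t,h,v_k)\,dt\to0$. Proposition 2.2 finishes the proof. ∎

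The next two lemmas are needed only in Section 6. Let $\mathcal H$ be the space of compactly supported $\alpha$-Hölder maps $\mathbb R\to\mathbb R^n$. Following Marchaud's formula with second differences [9], define

$$\mathcal B(\phi,z)=c_\alpha\int_0^\infty\!\!\int_{\mathbb R}\frac{\langle\phi(t)-\phi(t+r),\,z(t)-z(t-r)\rangle}{r^{1+\alpha}}\,dt\,dr,\qquad c_\alpha=\frac{\alpha}{(2-2^\alpha)\Gamma(1-\alpha)},$$

$$\|\phi\|_{(q)}^q=\int_0^\infty\!\!\int_{\mathbb R}\frac{|\phi(t+r)-\phi(t)|^q}{r^{1+\alpha(q-1)}}\,dt\,dr,\qquad 1<q<\infty,\quad q'=\frac q{q-1}.$$

**Lemma 3.2.** Let $\phi,z\in\mathcal H$.

1. $|\mathcal B(\phi,z)|\le c_\alpha\|\phi\|_{(q)}\|z\|_{(q')}$ and $\|\phi\|_{(q)}^q\le C[\phi]^{q-1}\|\phi\|_1$.
2. $\mathcal B(\phi,z)=\frac1\pi\operatorname{Re}\int_0^\infty e^{i\pi\alpha/2}\omega^\alpha\,\hat z\cdot\overline{\hat\phi}\,d\omega$. In particular, $\mathcal B(z,z)=c\|z\|_{(2)}^2$ with $c>0$.
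3. $|\mathcal B(\psi\phi,z)-\mathcal B(\phi,\psi z)|\le C_\psi\|\phi\|_\infty\|z\|_1$ for scalar $\psi\in C_c^\infty(\mathbb R)$.
4. If $v$ is a variation and $\phi=0$ on $[t_1,\infty)$, then $\mathcal B(\phi,h)=\int_T\langle\phi,v\rangle\,dt$.

*Proof.* (1) The first bound is Hölder's inequality. The second is of Gagliardo–Nirenberg type. In each pair of points, call $t$ the one where $|\phi|$ is larger. Then

$$\|\phi\|_{(q)}^q\le2\int_{\mathbb R}\int_0^\infty\frac{\min\{2|\phi(t)|,[\phi]r^\alpha\}^q}{r^{1+\alpha(q-1)}}\,dr\,dt=C[\phi]^{q-1}\|\phi\|_1.$$

(2) The $t$-integral of the numerator in $\mathcal B$ equals

$$\int_{\mathbb R}\langle\phi(t),z(t)-2z(t-r)+z(t-2r)\rangle\,dt. \tag{3}$$

Apply Plancherel's theorem and $c_\alpha\int_0^\infty(1-e^{-i\omega r})^2r^{-1-\alpha}dr=(i\omega)^\alpha$. Fubini's theorem applies because $\|z\|_{(2)}^2=C\int|\omega|^\alpha|\hat z|^2d\omega$ is finite on $\mathcal H$.

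(3) The two corresponding expressions (3) differ by at most $C_\psi\min\{r,1\}\|\phi\|_\infty\|z\|_1$. This is integrable against $r^{-1-\alpha}dr$.

(4) For smooth $\phi$, move the differences in (3) onto $\phi$ and integrate by parts in $r$. This gives

$$\mathcal B(\phi,h)=-\int_T\langle I_-^{1-\alpha}\phi',I_+^\alpha v\rangle\,dt=-\int_T\langle I_-^1\phi',v\rangle\,dt=\int_T\langle\phi,v\rangle\,dt.$$

For general $\phi$, use one-sided mollifications that vanish on $[t_1,\infty)$. They converge in $L^1$ with bounded Hölder seminorms, so part 1 permits passage to the limit. ∎

For a variation $v$ and $0<\lambda\le H$, define

$$m_\lambda(t)=\sup_{s\in\mathbb R}\big(|h(s)|-\lambda|t-s|^\alpha\big).$$

This function has compact support, is nonincreasing in $\lambda$, and satisfies $|h|\le m_\lambda\le\|h\|_\infty$ and $[m_\lambda]\le\lambda$. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb R)$.

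**Lemma 3.3.** There is $C=C(\alpha,R)$ such that, for every measurable $\rho\ge0$,

$$\int\rho\,m_\lambda\,dt\le C\lambda^{-1/\alpha}\int(\mathcal M\rho)|h|\,dt. \tag{4}$$

If $\ell\in C_c^\infty((t_0,t_1),\mathbb R^n)$, $|\ell|\le1$ and $[\ell]\|h\|_\infty\le\lambda$, then

$$\Big|\int_Tm_\lambda\langle\ell,v\rangle\,dt\Big|\le C\lambda^{1/2}\|h\|_1. \tag{5}$$

*Proof.* Suppose $m_\lambda(t)>0$. The supremum is attained at a point $s_0$ with $a:=|h(s_0)|\ge m_\lambda(t)$ and $|t-s_0|\le(a/\lambda)^{1/\alpha}$. For $|s-s_0|\le(a/2H)^{1/\alpha}$, inequality (2) gives $a/2\le|h(s)|\le3a/2$, and therefore

$$|t-s|\le d(s):=2(2|h(s)|/\lambda)^{1/\alpha}.$$

Integration over these $s$ shows that

$$m_\lambda(t)\le C\int_{\{h\ne0\}}\mathbf 1_{\{|t-s|\le d(s)\}}|h(s)|^{1-1/\alpha}\,ds.$$

Multiply by $\rho(t)$, integrate, and use $\int_{|t-s|\le d}\rho\,dt\le2d\,\mathcal M\rho(s)$. This proves (4).

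For $\phi=m_\lambda\ell$ we have $[\phi]\le2\lambda$, and (4) with $\rho=1$ gives $\|\phi\|_1\le C\lambda^{-1/\alpha}\|h\|_1$. By parts 1 and 4 of Lemma 3.2, the left side of (5) is at most $C\lambda^{1-(1+1/\alpha)/q}\|h\|_1$. Take $q=2+2/\alpha$. ∎

## 4 The Weierstrass and Euler–Lagrange necessary conditions

**Theorem 4.1.** Assume (A0), and let $x^0$ be an $R$-minimum. Then, for a.e. $t$,

$$\nu[f(t,\cdot)]\ge0\qquad\text{for all }\nu\in\mathcal P_0. \tag{6}$$

*Proof.* Choose a measurable $\nu_t$ minimizing the left side. Comparison with $\boldsymbol\delta_0$ gives $\nu_t[f]\le0$. Lemma 3.1 with $h=0$ gives $\int_T\nu_t[f]\,dt\ge0$. Hence the minimum is zero a.e. ∎

The choice $\nu=(a\boldsymbol\delta_\xi+b\boldsymbol\delta_{-a\xi/b})/(a+b)$ gives (1) a.e. If $L$ is continuous, it then holds at every continuity point of $u^0$. So both the strong and the weak assertion of [6] hold without assumptions on $L_x$.

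**Example 4.1.** Let $n=2$, $x^0=0$ and $L(y)=\operatorname{Re}(y_1+iy_2)^3/|y|^2$, with $L(0)=0$. This function is odd and positively homogeneous, so (1) is always an equality. The uniform measure on the three cube roots of $-R^3$ violates (6). Hence $x^0$ is not even a weak minimum.

Whenever (6) holds, we describe its equality cases by

$$N(t)=\{\nu\in\mathcal P_0:\nu[f(t,\cdot)]=0\},\qquad K(t)=\bigcup_{\nu\in N(t)}\operatorname{supp}\nu.$$

Take measurable selections $\nu_t^j$, $j\ge1$, dense in $N(t)$, and put $\bar\nu_t=\sum_j2^{-j}\nu_t^j\in N(t)$. Then $K(t)=\operatorname{supp}\bar\nu_t$. In particular, $K(t)$ is compact, contains $0$, and depends measurably on $t$.

**Theorem 4.2.** Assume (A1), and let $x^0$ be an $R$-minimum. Then the following condition holds.

**(EW)** For every measurable selection $\nu_t\in N(t)$ there is $k\in\mathbb R^n$ such that

$$p(t)=\frac{(t_1-t)^{\alpha-1}}{\Gamma(\alpha)}k-I_-^\alpha\gamma(t),\qquad \gamma(t)=\nu_t[G],$$

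satisfies $f(t,\xi)\ge\langle p(t),\xi\rangle$ for a.e. $t$ and all $\xi\in B$.

*Proof.* For measurable $\pi_t\in\mathcal P$, put $v(t)=\pi_t[\xi]$, $h=I_+^\alpha v$ and $\Phi(\pi)=\int_T(\pi_t[f]+\langle\gamma,h\rangle)\,dt$. If $h(t_1)=0$, Lemma 3.1 applied to $(1-s)\nu_t+s\pi_t$ gives $s\Phi(\pi)+o(s)\ge0$ as $s\downarrow0$.

Thus the convex set of pairs $(\Phi(\pi),h(t_1))$ misses $(-\infty,0)\times\{0\}$. Its second components fill a neighbourhood of zero, so separation gives $k$ with $\Phi(\pi)\ge\langle k,h(t_1)\rangle$ for all $\pi$. By Fubini's theorem,

$$\int_T\langle p,v\rangle\,dt=\langle k,h(t_1)\rangle-\int_T\langle\gamma,h\rangle\,dt. \tag{7}$$

Hence $\int_T\pi_t[f-\langle p,\cdot\rangle]\,dt\ge0$. Let $\pi_t$ be the Dirac measure at a minimizer of $f(t,\cdot)-\langle p(t),\cdot\rangle$. The minimum is nonpositive, so it vanishes a.e. ∎

Let $p^0$ correspond to $\nu_t=\boldsymbol\delta_0$, and define the excess function

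$$E(t,\xi)=f(t,\xi)-\langle p^0(t),\xi\rangle\ge0.$$

If $L_y$ exists, then $p^0=wL_y$, which is the Euler–Lagrange equation in integral form. Since $\nu[E]=\nu[f]$ on $\mathcal P_0$, the set $N(t)$ consists of the measures in $\mathcal P_0$ carried by $\{E(t,\cdot)=0\}$, or equivalently by $K(t)$.

For $\pi$ with $h(t_1)=0$ and $\|h\|_\infty\le\delta$, identity (7) gives the increment formula

$$\Big|\int_T\pi_t[\Lambda(t,h,\cdot)]\,dt-\int_T\big(\pi_t[E]+\langle\pi_t[g],h\rangle\big)dt\Big|\le\int_T\mu_\delta|h|\,dt. \tag{8}$$

## 5 Sector necessary conditions

**Definition 5.1.** Let $K\subset\mathbb R^n$ and $0\le\theta\le\pi$. A map $g:K\to\mathbb R^n$ satisfies $S(\theta)$ if every finite sum

$$\zeta=\sum_{j,l}c_j\bar c_l\langle g(\xi_j),\xi_l\rangle,\qquad \xi_j\in K,\ c_j\in\mathbb C, \tag{9}$$

is either zero or satisfies $|\arg\zeta|\le\pi/2-\theta$. For $\theta>\pi/2$ this means that all the sums vanish.

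Let $\mathcal G=\operatorname{span}\{(\xi,g(\xi)):\xi\in K\}$. The sums (9) are the numbers $b\cdot\bar a$ with $(a,b)\in\mathcal G+i\mathcal G$. Their set is invariant under conjugation. So for $\theta<\pi/2$, condition $S(\theta)$ says that $\operatorname{Re}(e^{i\theta}\zeta)\ge0$ for all of them.

The condition also forces linearity. Let $\Pi$ be the orthogonal projection onto $X=\operatorname{span}K$. If $(0,b)$ and $(a,b')$ lie in $\mathcal G$, then $\langle b'+sb,a\rangle\ge0$ for all real $s$, so $b\perp X$. Hence there is a linear map $Q:X\to X$ with

$$\Pi g(\xi)=Q\xi,\qquad\xi\in K. \tag{10}$$

**Theorem 5.1.** Assume (A1), and let $x^0$ be an $R$-minimum. Then:

**(S)** For a.e. $t$, the map $g(t,\cdot)$ satisfies $S(\pi\alpha/2)$ on $K(t)$.

We handle the constraints by counting dimensions, as in the finite-index proof of Goh's condition [12, Chapter 20].

*Proof.* Put $\nu_t=\bar\nu_t$. Let $\tau\in(t_0,t_1)$ be a Lebesgue point of $t\mapsto g(t,\cdot)\in C(B,\mathbb R^n)$, of all $\mu_{1/j}$, and of $t\mapsto\nu_t[\phi]$ for all $\phi\in C(B)$. Almost every point qualifies, because $C(B)$ is separable. Write $\nu=\nu_\tau$ and $g_\tau=g(\tau,\cdot)$, and form $\mathcal G$ from $g_\tau$ on $\operatorname{supp}\nu$.

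*Step 1: the variations.* Consider the linear map

$$C(B)\ni\phi\longmapsto\nu\big[(\phi-\nu[\phi])\,(\xi,g_\tau(\xi))\big]\in\mathcal G.$$

It is onto. Indeed, a linear form annihilating its range is constant on the graph of $g_\tau$ over $\operatorname{supp}\nu$, and this graph contains $(0,0)$. Fix a linear right inverse $Y\mapsto\phi_Y$.

For a continuous $Y=(a,b):[0,1]\to\mathcal G$ of small uniform norm, put

$$\pi_t=\big(1+\phi_{Y(s)}-\nu_t[\phi_{Y(s)}]\big)\nu_t,\qquad t=\tau+\varepsilon s,\quad 0<s<1, \tag{11}$$

and $\pi_t=\boldsymbol\delta_0$ elsewhere. These are probability measures, $\pi_t\le2\nu_t$ on $(\tau,\tau+\varepsilon)$, and $v(t)=\pi_t[\xi]$ depends linearly on $Y$.

*Step 2: the limit form.* We claim that

$$\mathcal Q(Y)=\int_0^1\langle b,I_{0+}^\alpha a\rangle\,ds$$

is not negative definite on any space $\mathcal Y$ of such functions of dimension $3n+1$.

For each small $\varepsilon$, choose $Y_\varepsilon\in\mathcal Y$ of a fixed small norm satisfying the $3n$ linear equations

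$$\int_Tv\,dt=\int_Ttv\,dt=h(t_1)=0.$$

Along a sequence $\varepsilon\to0$ we have $Y_\varepsilon\to Y=(a,b)\ne0$. Taylor's formula for the kernel and the two vanishing moments give $|h(t)|\le C\varepsilon^3(t-\tau)^{\alpha-3}$ for $t\ge\tau+2\varepsilon$. Hence, on all of $T$,

$$|h(t)|\le C\varepsilon^\alpha(1+|t-\tau|/\varepsilon)^{-2}.$$

At the Lebesgue point $\tau$ this implies

$$\limsup_{\varepsilon\to0}\varepsilon^{-1-\alpha}\int_T\mu_{1/j}|h|\,dt\le C\mu_{1/j}(\tau).$$

Moreover,

$$0\le\int_T\pi_t[E]\,dt\le2\int_\tau^{\tau+\varepsilon}\nu_t[f]\,dt=0. \tag{12}$$

As functions of $s$, we have $v\to a$ and $\pi_t[g]\to\nu[g_\tau]+b$ in $L^1(0,1)$. Since $v$ is bounded, $\varepsilon^{-\alpha}h(\tau+\varepsilon s)\to I_{0+}^\alpha a(s)$ uniformly.

Apply Lemma 3.1 and (8), divide by $\varepsilon^{1+\alpha}$, and let first $\varepsilon\to0$ and then $j\to\infty$. We obtain

$$\int_0^1\langle\nu[g_\tau]+b,I_{0+}^\alpha a\rangle\,ds\ge0.$$

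The same argument applies to $-Y_\varepsilon$. Adding the two inequalities gives $\mathcal Q(Y)\ge0$, which proves the claim.

*Step 3: oscillations.* Let $(a_0,b_0)\in\mathcal G+i\mathcal G$ and $Y(s)=\chi(s)\operatorname{Re}\big((a_0,b_0)e^{iMs}\big)$, with real $\chi\in C_c^\infty(0,1)$. The Fourier multiplier of the fractional integral is $(i\omega)^{-\alpha}$. Therefore, as $M\to\infty$,

$$M^\alpha\mathcal Q(Y)=\frac{M^\alpha}\pi\operatorname{Re}\int_0^\infty e^{i\pi\alpha/2}\omega^{-\alpha}\,\hat b\cdot\overline{\hat a}\,d\omega\ \longrightarrow\ \frac12\operatorname{Re}\big(e^{i\pi\alpha/2}b_0\cdot\bar a_0\big)\int\chi^2ds.$$

Let $\chi$ range over a fixed space of dimension $3n+1$. If the coefficient on the right were negative, $\mathcal Q$ would be negative definite on the resulting space for large $M$. This contradicts Step 2. ∎

At $t_1$ the weight $w$ survives rescaling, and the angle changes. For $\omega>0$ put

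$$\Psi(\omega)=\frac{\Gamma(\frac{\beta+\alpha}2+i\omega)}{\Gamma(\frac{\beta-\alpha}2+i\omega)},\qquad \vartheta(\omega)=\sum_{k=0}^\infty\int_{k+(\beta-\alpha)/2}^{k+(\beta+\alpha)/2}\frac{\omega\,dr}{r^2+\omega^2},\qquad \theta_{\alpha,\beta}=\sup_{\omega>0}\vartheta(\omega).$$

**Lemma 5.1.** We have $\arg\Psi=\vartheta\in(0,\pi)$ and $\vartheta(\omega)\to\pi\alpha/2$ as $\omega\to\infty$. The values of $\theta_{\alpha,\beta}$ are as follows.

| Range | $\theta_{\alpha,\beta}$ | Meaning of $S(\theta_{\alpha,\beta})$ for $Q$ in (10) |
|---|---|---|
| $\beta\ge1$ | $\pi\alpha/2$ | the same sector as in (S) |
| $\alpha<\beta<1$ | in $(\pi\alpha/2,\pi/2)$ | a strictly narrower sector |
| $\beta=\alpha$ | $\pi/2$ | $Q=Q^{\mathsf T}\ge0$ |
| $\beta<\alpha$ | $\pi$ | $Q=0$ |

*Proof.* Gauss's product for $\Gamma$ gives $\arg\Psi=\vartheta$. The intervals of integration are disjoint, so

$$0<\vartheta(\omega)<\arg\big(\tfrac{\beta-\alpha}2+i\omega\big).$$

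As $\omega\to0$, the series tends to $0$, $\pi/2$ or $\pi$ according as $\beta>\alpha$, $\beta=\alpha$ or $\beta<\alpha$. As $\omega\to\infty$, Stirling's formula gives

$$\vartheta(\omega)=\frac{\pi\alpha}2+\frac{\alpha(1-\beta)}{2\omega}+O(\omega^{-2}).$$

These facts prove the last three rows. For $\beta=1$, the reflection formula gives $\tan\vartheta(\omega)=\tan(\pi\alpha/2)\tanh\pi\omega$. Each term of the series decreases in $\beta$ for $\beta\ge1$, which proves the first row. ∎

The next theorem requires degeneration only at one instant.

**Theorem 5.2.** Under the hypotheses of Theorem 5.1, let $L,L_x$ be continuous and let $u^0$ be continuous at $\tau\in(t_0,t_1]$. Suppose that a measurable family $\nu_t\in\mathcal P_0$ satisfies

$$\nu_t\to\nu,\qquad\nu_t[f]=o\big(w(t)|t-\tau|^\alpha\big)\qquad(t\to\tau). \tag{13}$$

Then the map

$$g_\tau(\xi)=L_x(\tau,x^0(\tau),u^0(\tau)+\xi)-L_x(\tau,x^0(\tau),u^0(\tau))$$

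satisfies, on $\operatorname{supp}\nu$, condition $S(\pi\alpha/2)$ if $\tau<t_1$ and condition $S(\theta_{\alpha,\beta})$ if $\tau=t_1$.

*Proof.* Replacing $\nu_t$ by $(\nu_t+\boldsymbol\delta_0)/2$, we may assume $0\in\operatorname{supp}\nu$. If $\tau<t_1$, the preceding proof applies. Continuity supplies the Lebesgue point properties, the bound (12) becomes $o(\varepsilon^{1+\alpha})$, and the factor $w(\tau)>0$ does not affect the conclusion.

Let $\tau=t_1$. Use (11) with $t=t_1-\varepsilon s$, and impose only the $n$ equations $h(t_1)=0$. Now $h$ vanishes before $t_1-\varepsilon$ and is $O(\varepsilon^\alpha)$. By continuity of $L_x$ and (13), the remainder in (8) and $\int_T\pi_t[E]\,dt$ are both $o(\varepsilon^{\alpha+\beta})$. Also $g(t,\cdot)/w(t)\to g_\tau$ uniformly.

Dividing by $\varepsilon^{\alpha+\beta}$ and using both signs as in Step 2, we find that

$$\mathcal Q_1(Y)=\int_0^\infty s^{\beta-1}\langle b,U_1\rangle\,ds,\qquad U(s)=(U_1,U_2)(s)=\frac1{\Gamma(\alpha)}\int_s^\infty(r-s)^{\alpha-1}Y(r)\,dr,$$

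is not negative definite on any $(n+1)$-dimensional space of continuous $Y:[0,\infty)\to\mathcal G$ supported in $[0,1]$. By dilation, any bounded support is allowed.

We diagonalize $\mathcal Q_1$ by the Mellin transform $\tilde Y(\kappa)=\int_0^\infty s^{\kappa-1}Y(s)\,ds$, as is customary for sharp Hardy inequalities. Let $Y$ be bounded and measurable, with bounded support and $U(0)=0$. Then $U(s)=O(s^\alpha)$. Fubini's theorem gives

$$\tilde Y(\kappa)=\frac{\Gamma(\kappa)}{\Gamma(\kappa-\alpha)}\tilde U(\kappa-\alpha)$$

for $\operatorname{Re}\kappa>\alpha$, and analytic continuation extends this to $\operatorname{Re}\kappa>0$. Write $U(s)=s^{(\alpha-\beta)/2}W(-\log s)$. Parseval's identity for $s^{(\beta+\alpha)/2}b$ and $s^{(\beta-\alpha)/2}U_1$ in $L^2(ds/s)$ yields

$$\mathcal Q_1(Y)=\frac1\pi\operatorname{Re}\int_0^\infty\Psi(\omega)\,\hat W_2\cdot\overline{\hat W_1}\,d\omega. \tag{14}$$

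Every $W\in C_c^\infty(\mathbb R,\mathcal G)$ arises in this way, from the continuous function $Y(s)=-\Gamma(1-\alpha)^{-1}\int_s^\infty(r-s)^{-\alpha}U'(r)\,dr$. Take

$$W(r)=\chi(r/M)\operatorname{Re}\big((a_0,b_0)e^{i\omega_0r}\big),\qquad\omega_0>0.$$

Since $\Psi$ is continuous on $[0,\infty)$ and has polynomial growth,

$$M^{-1}\mathcal Q_1(Y)\to\tfrac12\operatorname{Re}\big(\Psi(\omega_0)\,b_0\cdot\bar a_0\big)\int\chi^2dr\qquad(M\to\infty).$$

As in Step 3, it follows that $\operatorname{Re}(e^{i\vartheta(\omega)}\zeta)\ge0$ for every sum (9) and every $\omega>0$.

Let $\zeta\ne0$ and $\psi=|\arg\zeta|$. Invariance under conjugation gives $\cos(\vartheta(\omega)\pm\psi)\ge0$. Adding these inequalities and letting $\omega\to\infty$ shows that $\psi\le\pi/2$. Thus $0<\vartheta(\omega)+\psi<3\pi/2$, and so $\vartheta(\omega)+\psi\le\pi/2$ for all $\omega$. This is $S(\theta_{\alpha,\beta})$. ∎

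**Corollary 5.1 (Equality in (1)).** Let $L,L_x$ be continuous, and let $x^0$ be a strong local minimum with piecewise continuous $u^0$. For a.e. $t$, equality in (1) implies

$$\big\langle a\,g(t,\xi)+b\,g(t,-\tfrac ab\xi),\xi\big\rangle=0,\qquad\langle g(t,\xi),\xi\rangle\ge0.$$

If $\beta<\alpha$ and, for fixed $a,b,\xi$, the two sides of (1) differ by $o((t_1-t)^\alpha)$, then $\langle g_{t_1}(\xi),\xi\rangle=0$.

*Proof.* For a large integer $R$, equality places $\xi$ and $-a\xi/b$ in $K(t)$. Apply Theorem 5.1 and (10). For the last assertion, apply Theorem 5.2 to the corresponding constant two-point measure. ∎

**Example 5.1 (The angles are sharp).** Let $Q$ be a real $n\times n$ matrix, $T=[0,1]$, $x(0)=x(1)=0$, and

$$L=|y|^2(1-|y|^2)^2+\langle Qy,x\rangle.$$

For every $Q$, the function $x^0=0$ satisfies (1), (6), (EW) with $p=0$, and the strengthened Legendre condition. We claim that *it is a strong local minimum if and only if $\xi\mapsto Q\xi$ satisfies $S(\theta_{\alpha,\beta})$ on $\mathbb R^n$*.

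Necessity follows from Theorem 5.2 with $\nu_t$ uniform on the unit sphere. Conversely, let $x=I_+^\alpha v$ with $v$ bounded and $x(1)=0$. Put $Y(s)=(v(1-s),Qv(1-s))$ on $[0,1]$ and $Y=0$ elsewhere. Then $W_2=QW_1$, and (14) gives $J(x)\ge\mathcal Q_1(Y)\ge0$.

For $n=1$ and $Q=1$, zero is therefore a strong minimum exactly when $\beta\ge\alpha$. If $n=2$, $\beta\ge1$ and $Q$ is the rotation through $\psi\in[-\pi,\pi]$, the exact condition is $|\psi|\le(1-\alpha)\pi/2$. The one-direction test $\langle g(\xi),\xi\rangle\ge0$ gives only $|\psi|\le\pi/2$.

## 6 Completeness of the necessary conditions

**Definition 6.1.** A *flat potential* is a function $V(t,z)$, measurable in $t$ and continuously differentiable in $z$, such that $V(t,0)=0$, $V_z(t,0)=0$ and $\sup_z|V_z(t,z)|$ is integrable.

Set $L_V(t,x,y)=L(t,x,y)+V(t,x-x^0(t))/w(t)$. If $L$ satisfies (A1), so does $L_V$, with the same $f$ and $G$. Hence a necessary condition stated in terms of $f$ and $G$ cannot distinguish the two Lagrangians.

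We need two lemmas. The first deals with zeros of $E(t,\cdot)$ that lie outside $K(t)$.

**Lemma 6.1.** Assume (A1) and (EW). Let $e\ge0$ be a bounded Carathéodory function on $T\times B$ with $e(t,\cdot)=0$ on $K(t)$. For each $\eta>0$ there are $\rho\ge0$ with $\|\rho\|_1\le\eta$, and $\delta>0$, such that every variation with $\|h\|_\infty\le\delta$ satisfies

$$\int_T|h|\,e(t,v)\,dt\le\int_T\rho|h|\,dt+\eta\int_TE(t,v)\,dt. \tag{15}$$

*Proof.* Call a bounded Carathéodory function $e\ge0$ *negligible* if, for every $\lambda\in(0,H]$, the conclusion holds with $m_\lambda$ in place of $|h|$ on the left of (15). Finite sums of negligible functions are negligible. So is $e_0=\min\{E,1\}$, because $m_\lambda\le\|h\|_\infty$. We prove two further rules.

*(i) If $e$ is negligible, so is every bounded Carathéodory $e'\ge0$ that vanishes wherever $e$ does.*

Put $r_M(t)=\max_B(e'-Me)_+$, so that $e'\le Me+r_M$. By compactness of $B$, the functions $r_M$ tend to zero pointwise and boundedly. Thus $\mathcal Mr_M\to0$ in $L^2$, and hence in $L^1(T)$. Fix a large $M$ and estimate $\int m_\lambda r_M\,dt$ by (4).

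*(ii) Let $e$ be negligible and $\ell$ measurable with $|\ell|\le1$. If $\langle\ell(t),\xi\rangle\ge0$ wherever $e(t,\xi)=0$, then $|\langle\ell(t),\xi\rangle|$ is negligible.*

The negative part $\langle\ell,\xi\rangle_-$ is negligible by (i). For $\lambda'\le\lambda$ and $\tilde\ell\in C_c^\infty((t_0,t_1),\mathbb R^n)$ with $|\tilde\ell|\le1$,

$$\int_Tm_\lambda|\langle\ell,v\rangle|\le\int_Tm_{\lambda'}\langle\tilde\ell,v\rangle+R\int_Tm_{\lambda'}|\ell-\tilde\ell|+2\int_Tm_{\lambda'}\langle\ell,v\rangle_-.$$

First choose $\lambda'$ so that the coefficient in (5) is small. Next choose $\tilde\ell$ so close to $\ell$ in $L^2$ that (4) bounds the second term by $\int\rho|h|$ with $\|\rho\|_1$ small. Finally choose $\delta$ so that (5) applies to the first term and negligibility to the third. This proves (ii).

We now iterate. Given a negligible $e_i$, let $Z_i(t)$ be the zero set of $e_i(t,\cdot)$. Among the vectors $|\ell|\le1$ with $\langle\ell,\cdot\rangle\ge0$ on $Z_i(t)$, choose measurably one, $\ell_i(t)$, that maximizes $\max_{Z_i(t)}\langle\ell,\cdot\rangle$. By (ii),

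$$e_{i+1}=e_i+|\langle\ell_i(t),\xi\rangle|$$

is negligible. If the maximum is positive, then $\dim\operatorname{span}Z_{i+1}(t)<\dim\operatorname{span}Z_i(t)$. If it is zero, the sets no longer change. Hence every linear form that is nonnegative on $Z_n(t)$ vanishes there.

It follows that the convex cone generated by $Z_n(t)$ is a linear space. For $\xi\in Z_n(t)$, write $\xi+\sum c_j\xi_j=0$ with $c_j\ge0$ and $\xi_j\in Z_n(t)$. Normalizing gives a measure in $\mathcal P_0$ that is carried by $\{E(t,\cdot)=0\}$ and has an atom at $\xi$. Thus $Z_n(t)\subset K(t)$. By (i), the function $e$ of the lemma is negligible, and (15) follows from $|h|\le m_\lambda$. ∎

The second lemma converts (S) into an integral inequality. Put

$$\sigma(t,z)=\min_{\nu\in N(t)}\langle\nu[g],z\rangle,\qquad D(t,z,\xi)=\langle g(t,\xi),z\rangle-\sigma(t,z).$$

Both functions are Carathéodory and positively homogeneous in $z$, with $|\sigma|\le2\mu|z|$ and $|D|\le4\mu|z|$. Let $\mathcal A$ be the set of Lipschitz, positively homogeneous maps $A:\mathbb R^n\to\mathbb R^n$ such that $\mathcal B(A\circ z,z)\ge0$ for all $z\in\mathcal H$.

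**Lemma 6.2.** Assume (A1), (EW) and (S). For a.e. $t$ and every $\eta>0$ there is $A\in\mathcal A$ with

$$\langle A(z),\xi\rangle\le D(t,z,\xi)+\eta|z|,\qquad z\in\mathbb R^n,\ \xi\in K(t). \tag{16}$$

*Proof.* We omit $t$. Take $X,\Pi,Q$ from (10) and write $z^\perp=z-\Pi z$. For $\nu\in N$ we have $\Pi\nu[g]=Q\nu[\xi]=0$. Therefore

$$D(z,\xi)=\langle Q^{\mathsf T}\Pi z,\xi\rangle+D(z^\perp,\xi),\qquad\xi\in K.$$

Let $y\in X^\perp$ be a unit vector. The compact set $\operatorname{conv}\{(\xi,\langle g(\xi),y\rangle):\xi\in K\}$ contains $(0,\sigma(y))$ but not $(0,\sigma(y)-\eta)$. A hyperplane strictly separating it from the latter point cannot be vertical. So there is a vector $\ell_y$ with

$$\langle\ell_y,\xi\rangle<D(y,\xi)+\eta,\qquad\xi\in K.$$

The same vector serves for unit vectors near $y$. A smooth partition of unity on the sphere, followed by homogeneous extension, gives a Lipschitz map $\ell$ on $X^\perp$ with $\langle\ell(y),\xi\rangle\le D(y,\xi)+\eta|y|$. If $X^\perp=\{0\}$, take $\ell=0$. Define

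$$A(z)=Q^{\mathsf T}\Pi z+\ell(z^\perp)+\eta z+Mz^\perp.$$

For every $M$, inequality (16) holds with $(1+R)\eta$ in place of $\eta$, which suffices.

Now let $z\in\mathcal H$. By (S) and part 2 of Lemma 3.2, $\mathcal B(Q^{\mathsf T}\Pi z,z)\ge0$. Parts 1 and 2 then give

$$\mathcal B(A\circ z,z)\ge c\eta\|z\|_{(2)}^2+cM\|z^\perp\|_{(2)}^2-c_\alpha\operatorname{Lip}(\ell)\|z^\perp\|_{(2)}\|z\|_{(2)}.$$

For large $M$ this is nonnegative for all $z$, so $A\in\mathcal A$. ∎

**Theorem 6.1.** Let $0<\alpha<1$ and $\beta>0$, and assume (A1). The following statements are equivalent.

- **(a)** Conditions (EW) and (S) hold.
- **(b)** For every $\eta>0$ there are $\rho\ge0$ with $\|\rho\|_1\le\eta$, and $\delta>0$, such that $\Delta J(v)\ge-\int_T\rho|h|\,dt$ for all variations with $\|h\|_\infty\le\delta$.
- **(c)** There is a flat potential $V$ such that $x^0$ is an $R$-minimum for $L_V$.

If (A1) and (a) hold for every $R$, one potential serves for all $R$.

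*Proof.* **(c) ⇒ (a).** Apply Theorems 4.2 and 5.1 to $L_V$.

**(a) ⇒ (b).** Fix $\eta\in(0,1)$. Given a variation, choose a measurable $\nu_t\in N(t)$ that attains $\sigma(t,h(t))$. Condition (EW) for this selection, together with (7) for $p$ and $p^0$, gives

$$\int_TE(t,v)\,dt\ge-\int_T\sigma(t,h)\,dt.$$

Use this bound for the fraction $1-\eta$ of the excess term in (8). For $\|h\|_\infty\le\delta$ we get

$$\Delta J(v)\ge\eta\int_TE(t,v)\,dt+\int_TD(t,h,v)\,dt-\int_T(2\eta\mu+\mu_\delta)|h|\,dt. \tag{17}$$

The choices that follow do not depend on $v$. Take a sequence $A_j$ dense in $\mathcal A$ for the uniform norm on the unit sphere. Let $T_j$ be the measurable set of times at which $j$ is the first index for which $A_j$ satisfies (16) with $2\eta$. By Lemma 6.2, these sets cover $T$ up to a null set. For a map $\mathbf A(t,z)$, put

$$\Theta(t,\xi)=\max_{|z|=1}\big(\langle\mathbf A(t,z),\xi\rangle-D(t,z,\xi)\big)_+,\qquad\rho_1(t)=\max_{\xi\in K(t)}\Theta(t,\xi).$$

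If $\mathbf A=\sum_{j\le m}\mathbf 1_{T_j}A_j$, then $\rho_1\le2\eta$ on $\bigcup_{j\le m}T_j$ and $\rho_1\le4\mu$ elsewhere. Choose $m$ large, and then approximate each $\mathbf 1_{T_j}$ in $L^1$ by $\psi_j^2$, with $0\le\psi_j\in C_c^\infty(t_0,t_1)$. This gives

$$\mathbf A(t,z)=\sum_{j\le m}\psi_j(t)^2A_j(z),\qquad\|\rho_1\|_1\le(2|T|+1)\eta.$$

By homogeneity, $\psi_j^2A_j(h)=\psi_jA_j(\psi_jh)$. Parts 3 and 4 of Lemma 3.2 now yield

$$\int_T\langle\mathbf A(t,h),v\rangle\,dt\ge\sum_{j\le m}\mathcal B\big(A_j(\psi_jh),\psi_jh\big)-C_\eta\|h\|_\infty\|h\|_1\ge-C_\eta\delta\|h\|_1. \tag{18}$$

The function $\max_B\Theta$ is integrable. Choose $M$ so that $\rho_2=(\max_B\Theta-M)_+$ has $\|\rho_2\|_1\le\eta$, and put $e=\min\{M,(\Theta-\rho_1)_+\}$. Then $e$ vanishes on $K(t)$, and

$$D(t,h,v)\ge\langle\mathbf A(t,h),v\rangle-\big(\rho_1+\rho_2+e(t,v)\big)|h|.$$

Let $\rho_3$ be the weight that Lemma 6.1 provides for $e$ and $\eta$. Combining (15), (17) and (18), we find for small $\delta$ that

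$$\Delta J(v)\ge-\int_T\big(2\eta\mu+\mu_\delta+C_\eta\delta+\rho_1+\rho_2+\rho_3\big)|h|\,dt.$$

After decreasing $\delta$, the weight has $L^1$ norm at most $C\eta$, with $C$ independent of $\eta$. This proves (b).

**(b) ⇒ (c).** Put $R_j=R$, or $R_j=j$ for the last assertion of the theorem. Apply (b) with radius $R_j$ and $\eta=2^{-j}$ to obtain weights $\rho_j$ and numbers $\delta_j$, which we take strictly decreasing to zero. By (2), there are $c_j>0$ such that variations of radius $R_j$ with $\|h\|_\infty\ge\delta_{j+1}$ have $\|h\|_1\ge c_j$. Choose $\kappa_j>0$ with $\kappa_j\|\rho_j+2^{-j}\|_1\le2^{-j}c_j$, and set

$$V(t,z)=\sum_{j\ge1}\big(\rho_j(t)+2^{-j}\big)\Big(\sqrt{|z|^2+\kappa_j^2}-\kappa_j\Big).$$

The series of gradients is dominated by the integrable function $\sum_j(\rho_j+2^{-j})$. So $V$ is a flat potential once we set it equal to zero on a null set of times.

Let $v$ be a variation of radius $R$ with $h\ne0$ sufficiently small. Then $\delta_{j+1}<\|h\|_\infty\le\delta_j$ for some $j$ with $R_j\ge R$. Keeping only the $j$-th term of $V$, we obtain

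$$\int_TV(t,h)\,dt\ge\int_T(\rho_j+2^{-j})(|h|-\kappa_j)\,dt\ge\int_T\rho_j|h|\,dt\ge-\Delta J(v).\qquad∎$$

Example 5.1 shows that (S) cannot be omitted from (a). Nor can (EW) be reduced to its member $\nu_t=\boldsymbol\delta_0$.

**Example 6.1.** Let $n=2$, $\beta=1$, $T=[0,1]$, $x^0=0$, $R\ge1$ and

$$L=|y_2|+c\,x_2\min\{|y_1|,1\}.$$

For every $c$, condition (S) holds and $p^0=0$ is admissible. For the uniform measure on $(\pm1,0)$, condition (EW) requires

$$\Big|\frac{k_2(1-t)^{\alpha-1}}{\Gamma(\alpha)}-\frac{c(1-t)^\alpha}{\Gamma(1+\alpha)}\Big|\le1.$$

This forces $k_2=0$ and $|c|\le\Gamma(1+\alpha)$. In that range zero is a global minimum, since $\|I_+^\alpha v_2\|_1\le\|v_2\|_1/\Gamma(1+\alpha)$.

**Remark 6.1.** Theorem 6.1 does not assert minimality for $L$ itself. In its last statement the neighbourhood may depend on $R$, so we have not proved a converse for strong minima with unrestricted derivatives. The derivative $(L_V)_x$ cannot in general be made continuous, because Theorem 5.2 would then apply. Example 5.1 with $n=1$, $Q=1$ and $\beta<\alpha$ is such a case.

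## 7 Conclusion

The fractional Weierstrass inequality holds without differentiability of the Lagrangian. When $L_x$ is available, its equality cases are subject to a sector condition of half-angle $(1-\alpha)\pi/2$. For continuous data and $\beta<1$, a stronger condition holds at the right endpoint. The angles are exact for all $0<\alpha<1$ and $\beta>0$. In the class (A1), conditions (EW) and (S) exhaust what $L$ and $L_x$ along $x^0$ can say about an $R$-minimum.

It remains to extend the converse to unrestricted derivatives, and to find the complete list of conditions for Lagrangians continuous in time.
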